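\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\CQ{\mathcal{Q}}
\def\bR{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\FI{\mathfrak{I}}
\def\ES{\mathrm{ES}}
\def\VaR{\mathrm{VaR}}
\def\med{\mathrm{med}}

\begin{document}
\title{Data and regularity in extreme risks -- sharp thresholds for nonlinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-robust risk assessment maximizes a risk functional over a family of models, penalized by the $\gamma$th power of the negative log-likelihood ratio. With heavy tails the problem has to be truncated, and it is called regular if the maximum is not forced onto the truncation boundary. Cohen gave a sufficient condition for regularity, for smooth functionals, exponential families and $\gamma=1$. We give matching necessary and sufficient conditions for every $\gamma\in[1,\infty)$. One allows arbitrary functionals and infinite-dimensional models, and another gives the exact constant in smooth problems. We then treat the generalized Pareto and generalized extreme value families, which Cohen left open. In these, as in the Pareto family, expected shortfall at tail probability $\beta$ can be regularized from $N$ observations if and only if $1/\beta=O(N^{\gamma-\eta})$ for some $\eta>0$. For $\gamma>1$, the known sufficient exponent in the Pareto case was $1/2$.
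\end{abstract}

\section{Introduction}
A fitted tail will produce a number for any quantile we ask of it, however few observations stand behind the fit. One would like a method of estimation to signal when the question has outrun the data.

The DR-expectation of Cohen \cite{Cohen2016} offers such a signal. It values a loss by its worst assessment over a family of models, each charged according to how badly it explains the sample. For unbounded losses this worst case is often infinite, so in \cite{Cohen2017} Cohen discards the models whose log-likelihood falls short of the maximum by more than a given level. If the worst remaining model lies strictly inside this cut-off, the assessment is `regular'. Otherwise it is the cut-off which determines the answer.

The main theorem of \cite{Cohen2017} obtains regularity from bounds on three derivatives of the risk functional, for exponential families and penalty exponent $\gamma=1$. For $N$ Pareto observations it shows that expected shortfall at tail probability $\beta$ can be regularized if $1/\beta=o(N^{1-\eta})$, and for $\gamma>1$ if $1/\beta=o(N^{1/2-\eta})$. No converse to these results is proved there, although a converse is what is needed to conclude that an extrapolation has gone too far. That paper ends by asking about the generalized Pareto and generalized extreme value families.

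In this paper we find where regularity begins and ends. Theorem \ref{thm:main} replaces the derivative bounds by a necessary and sufficient condition, with no smoothness of the functional and no need for a finite-dimensional parameter. Theorem \ref{thm:const} finds the exact constant in smooth problems, up to the point where the local maximum disappears. For all three families of heavy-tailed models, we show that the critical exponent for expected shortfall is $\gamma$, and that beyond it no truncation works, even one chosen after seeing the data. We also find the critical exponent when the families are fitted to exceedances or block maxima from any regularly varying law, and the constant in the case of exceedances.

We first recall the definitions and then give the general results. These are applied to expected shortfall and Value at Risk, and finally to a model with an unknown slowly varying factor. The longer proofs are collected in the Appendix.

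\begin{remark}
Apart from \cite{Cohen2017}, the closest work we know is that of Spokoiny \cite{Spokoiny}, who gives finite-sample expansions for a smooth, strongly convex problem under a small linear or smooth perturbation. These locate our maximizer when $\gamma=1$ and the functional is nearly linear, and so overlap with that case of Corollary \ref{cor:linear}. Our theorems also cover nonsmooth functionals, and perturbations large enough to destroy the maximum. The use of a modulus of continuity is borrowed from Donoho and Liu \cite{DL}, and Lemma \ref{lem:compare} is a standard likelihood estimate.

Bounds for extreme value likelihoods were obtained under second-order conditions by Dombry, Padoan and Rizzelli \cite{DPR} and Dombry and Ferreira \cite{DF}; for consistency see also \cite{BS, Dombry}. Lemma \ref{lem:evt} is a variant of their results, proved here in the form we need. Worst-case tails over a divergence ball are studied by Blanchet, He and Murthy \cite{BHM}. These papers do not consider regularity.
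\end{remark}

\section{DR-expectations}
Let $\CQ$ be a family of candidate laws for a loss $X$, and let $\ell_N(Q)$ be the log-likelihood of observations $\bx_N=(x_1,\dots,x_N)$. The divergence is
\[\alpha_N(Q)=\sup_{Q'\in\CQ}\ell_N(Q')-\ell_N(Q)\in[0,\infty].\]
Given $k>0$ and $\gamma\in[1,\infty)$, the DR-expectation of \cite{Cohen2016} is the supremum over $\CQ$ of $E_Q[X]-(\alpha_N(Q)/k)^\gamma$. The exponent $\gamma$ is fixed throughout.

We write $P$ for the law generating the data. An event holds `with high probability' (w.h.p.) if its complement has outer probability tending to zero as $N\to\infty$, and $o_P$, $O_P$ have their usual meanings. Positive constants $c,C$ may depend on $P$ and change from line to line. Primes on functions denote derivatives, and $e_1$ is the first coordinate vector.

\subsection{Data-robust risk measures}
The mean may be replaced by any risk functional $R_N:\CQ\to\bR$, which is allowed to depend on $N$ and on the data. Our main examples are the Value at Risk $\VaR_\beta$, which is the $(1-\beta)$-quantile, and the expected shortfall $\ES_\beta=\int_0^1\VaR_{\beta w}\,dw$. For a function $D:\CQ\to[0,\infty]$ and a level $r>0$, put
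\[V_N(D;k,r)=\sup\big\{R_N(Q)-(D(Q)/k)^\gamma:\ D(Q)\le r\big\}.\]
We call the expression being maximized the objective, and $\{D\le r\}$ the admissible set. The following notions are those of \cite{Cohen2017}.

\begin{definition}
The DR-risk assessment truncated at level $r$ is $V_N(\alpha_N;k,r)$. It is regular if this supremum is finite and is attained at some $Q$ with $\alpha_N(Q)<r$. It is regularizable if there is $\delta>0$ such that, for iid data from any $P\in\CQ$, it is w.h.p.\ regular at level $N^\delta$.
\end{definition}

\section{Regularization from data}
We begin with a case which can be solved by hand.

\begin{example}\label{ex:normal}
Take $N(\theta,1)$ observations and $R_N(\theta)=E_\theta[e^{LX}]$, with $L>0$. Then $\alpha_N=N(\theta-\hat\theta)^2/2$, where $\hat\theta$ is the sample mean. In the variable $u=L(\theta-\hat\theta)$, the objective is a positive multiple of
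\[\lambda e^u-|u|^{2\gamma},\qquad \lambda=R_N(\hat\theta)(2kL^2/N)^\gamma,\]
and the admissible set is $|u|\le U:=L\sqrt{2r/N}$. The assessment is therefore regular if $\lambda<\Lambda(U)$ and not if $\lambda>\Lambda(U)$, where
\[\Lambda(U):=\sup_{0\le u<U}\frac{U^{2\gamma}-u^{2\gamma}}{e^U-e^u}.\]
By Cauchy's mean value theorem, each ratio equals $2\gamma w^{2\gamma-1}e^{-w}$ for some $w\in(u,U)$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda(U)=2\gamma U^{2\gamma-1}e^{-U}\qquad\text{for }U\le2\gamma-1,
\end{equation}
and the largest value of $\Lambda$ is
\[\Lambda^*:=\Lambda(2\gamma-1)=2\gamma\Big(\frac{2\gamma-1}{e}\Big)^{2\gamma-1}.\]
There is thus a threshold for each truncation level, and a last threshold beyond which every level fails.
\end{example}

Theorem 1 of \cite{Cohen2017} concludes that there is a maximizer with $\alpha_N=o_P(r_N)$, where $r_N$ is the truncation level. Its hypotheses are insensitive to constant factors, so we formulate the conclusion in the same way.

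\begin{definition}
The assessment is stable at level $r_N$ if, for all $k>0$ and $0<s<t$, w.h.p.
\[V_N(\alpha_N;k,sr_N)=V_N(\alpha_N;k,tr_N)<\infty.\]
\end{definition}

Suppose the admissible sets are compact, with $\alpha_N$ and $R_N$ continuous on them. Choosing a maximizer of least divergence, we see that stability says exactly that there is a maximizer with $\alpha_N=o_P(r_N)$, for every $k$ and at every level $tr_N$. In particular, it then implies regularity w.h.p.

We consider two classes of models. The first is finite dimensional, but need not be correctly specified or have a concave likelihood.

\begin{assumption}\label{assn:smooth}
The family $\CQ$ is parametrized by an open set $\Theta\subseteq\bR^d$, and an MLE $\hat\theta$ exists w.h.p. There is a positive definite matrix $\FI$ such that, for every constant $M$,
\begin{enumerate}[(i)]
\item $\sup\{\|\theta-\hat\theta\|:\alpha_N(\theta)\le Mr_N\}=O_P(\sqrt{r_N/N})$;
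\item w.h.p.\ the ball $B_N(M)=\{\theta:\|\theta-\hat\theta\|\le M\sqrt{r_N/N}\}$ lies in $\Theta$ and $\alpha_N$ is $C^2$ on it, and $\sup_{B_N(M)}\|N^{-1}\alpha_N''-\FI\|=o_P(1)$.
\end{enumerate}
\end{assumption}

The exponential families of \cite{Cohen2017} satisfy this for every $r_N=o(N)$. Indeed, $N^{-1}\alpha_N''$ is then the information matrix, and \cite[Lemma 1]{Cohen2017} states that w.h.p.\ $\alpha_N(\hat\theta+\psi)\ge cN\min(\|\psi\|,\|\psi\|^2)$ for all $\psi$.

The second class needs no parametrization. We use the Bernstein `norm', given by $\|f\|_B^2=2E_P[e^{|f|}-1-|f|]$.

\begin{assumption}\label{assn:entropy}
The data are iid from $P\in\CQ$. Write $\phi_Q=\log(p/q)$ for the log-ratio of the densities of $P$ and $Q$, and $K(Q)=E_P[\phi_Q]$. For some $c>0$ we have $\|c\phi_Q\|_B^2\le K(Q)<\infty$ for all $Q\in\CQ$, and
\[J\big(\sqrt{r_N/N}\big)=o\big(r_N/\sqrt N\big),\qquad J(\tau):=\int_0^\tau\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon,\]
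where $\mathcal N(\epsilon)$ is the least number of brackets of $\|\cdot\|_B$-size $\epsilon$ which cover $\{c\phi_Q:Q\in\CQ\}$.
\end{assumption}

\begin{lemma}\label{lem:compare}
Let $D_N(\theta)=\frac N2(\theta-\hat\theta)^\top\FI(\theta-\hat\theta)$ under Assumption \ref{assn:smooth}, or $D_N=NK$ under Assumption \ref{assn:entropy}. Then, for every constant $M$,
\begin{equation}\label{eq:compare}
\sup_{\CQ}\big|\min(\alpha_N,Mr_N)-\min(D_N,Mr_N)\big|=o_P(r_N).
\end{equation}
\end{lemma}
\begin{proof}
In the first case, for large $M'$ both sublevel sets lie in $B_N(M')$ with probability close to one, and we apply Taylor's theorem at $\hat\theta$.

In the second, put $S_Q=\ell_N(P)-\ell_N(Q)=\sum_i\phi_Q(x_i)$. The maximal inequality \cite[Lemma 3.4.3]{VW} states that, for a class with $\|f\|_B\le\tau$ and bracketing integral at most $J$,
\[E^*\sup_f\Big|\sum_i\big(f(x_i)-E_Pf\big)\Big|\le C\big(\sqrt N J(\tau)+J(\tau)^2/\tau^2\big).\]
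As $J(\tau)/\tau$ is nonincreasing, the supremum of $|S_Q-NK(Q)|$ over $\{NK\le4^jr_N\}$ has outer mean at most $2^jo(r_N)$, uniformly in $j\ge0$. Dividing by $4^{j-1}r_N$ and summing over $j$ gives
\[|S_Q-NK(Q)|\le o_P(1)\,\big(r_N+NK(Q)\big)\quad\text{uniformly in }Q.\]
Since $S_P=0$, this shows $\inf_QS_Q=o_P(r_N)$. The result follows from $\alpha_N(Q)=S_Q-\inf_{Q'}S_{Q'}$.
\end{proof}

We can now state our general criterion.

\begin{theorem}\label{thm:main}
Let $D_N:\CQ\to[0,\infty]$ have infimum zero and satisfy \eqref{eq:compare}. (We may use Lemma \ref{lem:compare}, or take $D_N=\alpha_N$ in any model.) Let $R_N:\CQ\to\bR$ be arbitrary, and put
\[\omega_N(r)=\sup\{R_N(Q):D_N(Q)\le r\}.\]
\begin{enumerate}[(i)]
\item The assessment is stable at level $r_N$ if and only if, for all $0<s<t$, $\omega_N(tr_N)$ is finite w.h.p.\ and
\begin{equation}\label{eq:criterion}
\omega_N(tr_N)-\omega_N(sr_N)=o_P(r_N^\gamma).
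\end{equation}
\item Let $0<k<k'$ and $0<s'<s<t<t'$. If w.h.p.
\[V_N(D_N;k',s'r_N)=V_N(D_N;k',t'r_N)<\infty,\]
then w.h.p.\ $V_N(\alpha_N;k,sr_N)=V_N(\alpha_N;k,tr_N)<\infty$. The same holds with $D_N$ and $\alpha_N$ interchanged.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Under Assumption \ref{assn:entropy}, with $R_N$ nonrandom, \eqref{eq:criterion} is a deterministic statement about Kullback--Leibler balls. Part (ii) says that, for a fixed $k$, no constant factor is lost by working with $D_N$.

\begin{remark}
Theorem 1 of \cite{Cohen2017} takes $\gamma=1$ and $r_N=N^{1-2\epsilon}$, with $0<\epsilon\le1/2$. It assumes $\|R_N'\|=o_P(N^{1-\epsilon})$ and $\|R_N'''\|=O_P(N)$ on a fixed ball about $\hat\theta$, and $\|R_N''(\hat\theta)\|=o_P(N)$. Taking $D_N=\alpha_N$, the first of these and the lower bound on $\alpha_N$ quoted above show that the left side of \eqref{eq:criterion} is $o_P(N^{1-\epsilon})O_P(N^{-\epsilon})=o_P(r_N)$. That theorem therefore follows from ours, and its conditions on the higher derivatives can be dropped.
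\end{remark}

For smooth problems we can say more. If $\log R_N$ is nearly linear on the admissible set, as it is for extreme quantiles, the thresholds of Example \ref{ex:normal} are asymptotically exact.

\begin{theorem}\label{thm:const}
Let Assumption \ref{assn:smooth} hold. Suppose that, for every $M$, w.h.p.\ $R_N$ is positive and $C^1$ on $B_N(M)$ with $G_N:=(\log R_N)'(\hat\theta)\ne0$, and that
\[\sup_{B_N(M)}\|(\log R_N)'-G_N\|=o_P(\|G_N\|).\]
Define
\[\rho_N=\sqrt{2/N}\,\|\FI^{-1/2}G_N\|,\qquad U_N=\rho_N\sqrt{r_N},\qquad\lambda_N=R_N(\hat\theta)(k\rho_N^2)^\gamma.\]
Then, for every $\epsilon\in(0,1)$, the following hold.
\begin{enumerate}[(i)]
\item Suppose $U_N=O_P(1)$. W.h.p., the assessment is regular at level $r_N$ if $\lambda_N\le(1-\epsilon)\Lambda(U_N)$, and is not if $\lambda_N\ge(1+\epsilon)\Lambda(U_N)$.
\item With no condition on $U_N$, w.h.p.\ the objective has no stationary point in $\{\alpha_N\le r_N\}$ if $\lambda_N\ge(1+\epsilon)\Lambda^*$.
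\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

For brevity, we say that \emph{regularity is decided by $T_N$} if, for every $\epsilon>0$, w.h.p.\ the assessment is regular when $T_N\le1-\epsilon$ and is not when $T_N\ge1+\epsilon$.

\begin{corollary}\label{cor:linear}
Let Assumption \ref{assn:smooth} hold. Suppose $R_N$ is $C^1$, $R_N'(\hat\theta)\ne0$, and $R_N'-R_N'(\hat\theta)=o_P(\|R_N'(\hat\theta)\|)$ uniformly on each $B_N(M)$. Then regularity at level $r_N$ is decided by
\begin{equation}\label{eq:T}
T_N=\frac{k^\gamma\,\|\FI^{-1/2}R_N'(\hat\theta)\|}{\gamma\sqrt{2N}\,r_N^{\gamma-1/2}}.
\end{equation}
\end{corollary}
\begin{proof}
Adding a constant to $R_N$ does not affect regularity, so we may suppose $R_N(\hat\theta)=\sqrt{Nr_N}\,\|R_N'(\hat\theta)\|$. Theorem \ref{thm:const} then applies with $U_N=O(1/N)$, and \eqref{eq:Lambda} gives $\lambda_N/\Lambda(U_N)=e^{U_N}T_N$.
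\end{proof}

For such functionals, with $\gamma=1$ and $r_N=N^{1-2\epsilon}$, the hypothesis $\|R_N'\|=o_P(N^{1-\epsilon})$ of \cite{Cohen2017} is thus replaced by the exact threshold $\|\FI^{-1/2}R_N'(\hat\theta)\|=\sqrt2N^{1-\epsilon}/k$.

\section{Heavy tails}
We now turn to the standard models of extreme value theory. We parametrize by the shape $\xi$, which is the reciprocal of the Pareto index used in \cite{Cohen2017}. A variable $Z$ is standard Pareto if $1/Z$ is uniform on $(0,1)$, and standard Fr\'echet if $1/Z$ is exponential with mean one.

\begin{assumption}\label{assn:family}
The family $\CQ$ consists of the laws, for $0<\xi<\bar\xi$, of one of
\begin{enumerate}[(a)]
\item (Pareto) $\mu Z^\xi$, with $Z$ standard Pareto, $\mu>0$ given and $\theta=\xi$;
\item (generalized Pareto) $\mu+\sigma(Z^\xi-1)/\xi$, with $Z$ standard Pareto, $\mu$ given, $\sigma>0$ and $\theta=(\xi,\sigma)$;
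\item (generalized extreme value) $\mu+\sigma(Z^\xi-1)/\xi$, with $Z$ standard Fr\'echet, $\mu\in\bR$, $\sigma>0$ and $\theta=(\xi,\sigma,\mu)$.
\end{enumerate}
Either $R_N=\ES_{\beta_N}$ and $\bar\xi\le1$, or $R_N=\VaR_{\beta_N}$ and $\bar\xi<\infty$, where $\beta_N\in(0,1)$. For Value at Risk in family (a) we also allow $\bar\xi=\infty$.
\end{assumption}

Write $c_\beta(\xi)$ for the Value at Risk or expected shortfall of $Z^\xi$, as appropriate. Local expansions cannot tell us what happens at large truncation levels. For these we have the following bound, which holds for every sample. It rests on the fact that stretching a model by a factor $e^h$ costs at most a multiple of $Nh$ in log-likelihood.

\begin{proposition}\label{prop:barrier}
Let Assumption \ref{assn:family} hold and $\beta_N\le1/4$. If the assessment is regular at a level $r$, then
\[V_N(\alpha_N;k,r)\le\med(\bx_N)+(\gamma-1)^{\gamma-1}(C_*N/k)^\gamma,\]
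where $\med$ is the sample median and $0^0=1$. Here $C_*=1$ in families (a) and (b), and $C_*$ depends only on $\bar\xi$ in family (c).
\end{proposition}
\begin{proof}
At a maximizer with $\alpha_N<r$ we have $R_N'=\Gamma\alpha_N'$, where $\Gamma=\gamma k^{-\gamma}\alpha_N^{\gamma-1}\ge0$. It is enough to show that $R_N\le\med(\bx_N)+C_*\Gamma N$ there, since
\[\max_{a\ge0}\,(\gamma C_*Na^{\gamma-1}-a^\gamma)=(\gamma-1)^{\gamma-1}(C_*N)^\gamma.\]

In (a), $R_N$ is convex in $\xi$ and equals $\mu$ at $\xi=0$, while $\xi\partial_\xi\alpha_N=N-\xi^{-1}\sum_i\log(x_i/\mu)\le N$. So $R_N-\mu\le\xi\partial_\xi R_N\le\Gamma N$, and $\mu\le\med(\bx_N)$.

In (b) and (c), let $f_\xi$ be the density of $(Z^\xi-1)/\xi$, and put $z_i=(x_i-\mu)/\sigma$ and $\chi(z)=z(\log f_\xi)'(z)$. The equation for $\sigma$ reads
\begin{equation}\label{eq:scale}
0<R_N-\mu=\Gamma\Big(N+\sum_i\chi(z_i)\Big).
\end{equation}
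In (b) the density is decreasing on $[0,\infty)$, so $\chi\le0$, and we finish as before.

In (c), with $y=(1+\xi z)^{-1/\xi}\ge e^{-z}$, we have
\[\chi(z)=(y^\xi-1)(1+\xi-y)/\xi.\]
This is positive only for $1<y<1+\xi$, so $\chi\le C_1:=(1+\bar\xi)^{\bar\xi}$. Choose $M>0$ with $M(e^M-1-\bar\xi)\ge C_1+2$. As $(y^\xi-1)/\xi\ge\log y$, we have $\chi(z)\le-C_1-2$ for $z\le-M$. If half of the $z_i$ were at most $-M$, we would have $\sum_i\chi(z_i)\le-N$, contrary to \eqref{eq:scale}. Hence $\mu\le\med(\bx_N)+M\sigma$. Finally $\VaR_{1/4}(Z)>e$, so $\sigma\le R_N-\mu\le(1+C_1)\Gamma N$. We may take $C_*=(1+M)(1+C_1)$.
\end{proof}

In applications these families are only approximations, so we allow three ways of obtaining the data.

\begin{assumption}\label{assn:sampling}
For some $\xi_0\in(0,\bar\xi)$, one of the following holds.
\begin{enumerate}[(i)]
\item (Exact sampling) The data are iid from a member of $\CQ$ with shape $\xi_0$. We put $m_N=1$.
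\item (Exceedances) In family (a) or (b), the data are the $N$ largest of $n$ iid draws from $F$, the threshold $\mu$ is the next largest, and $m_N:=n/N\to\infty$.
\item (Block maxima) In family (c), the data are the maxima of $N$ disjoint blocks of $m_N$ iid draws from $F$, and $m_N/\log N\to\infty$.
\end{enumerate}
In (ii) and (iii), $1-F$ is regularly varying with index $-1/\xi_0$, and $\beta_N\to0$.
\end{assumption}

The level $\beta_N$ refers to the fitted law. To first order, the corresponding tail probability of a single draw is $p_N=\beta_N/m_N$. We measure the depth of extrapolation by
\[b=\limsup_{N\to\infty}\frac{\log(1/p_N)}{\log N}\in[0,\infty],\qquad\text{and write }L_N=\log(1/\beta_N).\]

Under exact sampling, a fixed translation, which has no effect on regularity, makes the data a constant multiple of copies of $Z^{\xi_0}$. We suppose this has been done. Let $\theta_0$ be the parameter of $Z^{\xi_0}$ itself, so that $\mu=1$ and $\sigma=\xi_0$. The Fisher information $\FI$ at $\theta_0$ is positive definite and equals the expected Hessian of the negative log-density (see \cite{BS, DF, DPR}).

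\begin{lemma}\label{lem:evt}
Under Assumptions \ref{assn:family} and \ref{assn:sampling} there are scales $a_N$, possibly random, such that the following hold when $\mu$ and $\sigma$ are measured in units of $a_N$.
\begin{enumerate}[(i)]
\item For each $\eta>0$, w.h.p.\ $cm_N^{\xi_0-\eta}\le a_N\le Cm_N^{\xi_0+\eta}$. Also $\med(\bx_N)=O_P(a_N)$, and $\mu=1$ in families (a) and (b).
\item We have $\alpha_N(\theta_0)=o_P(N)$. For each neighbourhood of $\theta_0$ there is $c>0$ such that w.h.p.\ $\alpha_N\ge cN$ outside it. In particular, $\hat\theta$ exists w.h.p.\ and converges to $\theta_0$ in probability.
\item In families (a) and (b), Assumption \ref{assn:smooth} holds for every $r_N=o(N)$. In family (c) with exact sampling, it holds if $\log N\le r_N\le N(\log N)^{-2\kappa}$ for large $N$, for some $\kappa>\xi_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
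\end{proof}

In these units $R_N=a_N\{\mu+\sigma(c_{\beta_N}(\xi)-1)/\xi\}$, with $\sigma=\xi$ in family (a). We have $\VaR_\beta(Z)\le1/\beta$ for all $\beta$, and $\VaR_\beta(Z)\ge1/(2\beta)$ for $\beta\le1/2$. The first bound gives $|R_N|\le Ca_N\beta_N^{-\xi}$ near $\theta_0$. The two together show that $\log(\beta^\xi c_\beta(\xi))$ and its $\xi$-derivative are bounded near $\xi_0$, uniformly in $\beta\le1/2$. Thus, when $\beta_N\to0$,
\begin{equation}\label{eq:risk}
R_N\asymp a_N\beta_N^{-\xi},\qquad(\log R_N)'=L_Ne_1+O(1),\qquad\text{uniformly near }\theta_0.
\end{equation}
We write $\hat R_N=R_N(\hat\theta)$ for the plug-in estimate.

\begin{theorem}\label{thm:exponent}
Let Assumptions \ref{assn:family} and \ref{assn:sampling} hold.
\begin{enumerate}[(i)]
\item If $r_N=o(N)$ and $b\xi_0<\gamma\liminf(\log r_N/\log N)$, the assessment is w.h.p.\ regular at level $r_N$.
\item If $b\xi_0>\gamma$ then, along a subsequence, w.h.p.\ there is no level at which it is regular.
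\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eta>0$ small. In (i), Lemma \ref{lem:evt}(ii) shows that w.h.p.\ the admissible set is compact and lies within $\eta$ of $\theta_0$. On it $|R_N|\le Cp_N^{-\xi_0-\eta}=o(r_N^\gamma)$. A maximizer $\theta^*$ exists, and
\[(\alpha_N(\theta^*)/k)^\gamma\le R_N(\theta^*)-\hat R_N=o(r_N^\gamma).\]
In (ii), take a subsequence realizing $b$. Along it $\beta_N\to0$, and w.h.p.
\[\hat R_N\ge ca_N\beta_N^{-\xi_0+\eta}\ge c\,p_N^{-\xi_0+\eta}.\]
Both $N^\gamma$ and $\med(\bx_N)$ are therefore $o_P(\hat R_N)$. As $V_N(\alpha_N;k,r)\ge\hat R_N$ for all $r$, Proposition \ref{prop:barrier} excludes every level at once.
\end{proof}

The exponent is the same in all three families. The price of the extra parameters appears in the constant, through $v=(\FI^{-1})_{11}$. This equals $\xi_0^2$ in family (a) and $(1+\xi_0)^2$ in family (b).

\begin{theorem}\label{thm:evtconst}
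Let Assumptions \ref{assn:family} and \ref{assn:sampling} hold, with exact sampling in family (c), and let $L_N\asymp\log N$.
\begin{enumerate}[(i)]
\item For $0<\delta<1$, regularity at level $N^\delta$ is decided by
\[\frac{k^\gamma\sqrt{v/2}}{\gamma}\cdot\frac{\hat R_NL_N}{N^{\gamma\delta+(1-\delta)/2}}.\]
\item In family (c), suppose also that $\xi_0<1$ (as it must be for expected shortfall). Regularity at level $r_N=(2\gamma-1)^2N/(2vL_N^2)$ is decided by
\[T_N^*=\frac{\hat R_N}{\Lambda^*}\Big(\frac{2kvL_N^2}{N}\Big)^\gamma.\]
No other level does better: for each $\epsilon>0$, w.h.p.\ the assessment is regular at no level if $T_N^*\ge1+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:evt} and \eqref{eq:risk}, Theorem \ref{thm:const} applies at these levels, with
\[\rho_N=(1+o_P(1))L_N\sqrt{2v/N}.\]
In (i) we have $U_N\to_P0$, and \eqref{eq:Lambda} gives the stated quantity. In (ii) we have $U_N\to_P2\gamma-1$, so $\lambda_N/\Lambda(U_N)=(1+o_P(1))T_N^*$, as $\Lambda$ is continuous.

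For the last claim, choose $\kappa\in(0,1)$, with $\kappa>\xi_0$ in family (c), and put $\bar r_N=N(\log N)^{-2\kappa}$. We work on the event $T_N^*\ge1+\epsilon$. By Theorem \ref{thm:const}(ii), w.h.p.\ there is no stationary point in $\{\alpha_N\le\bar r_N\}$, which rules out all $r\le\bar r_N$.

For a small constant $c_1>0$, the point $\tilde\theta=\hat\theta+c_1(\log N)^{-\kappa}e_1$ has $\alpha_N(\tilde\theta)\le\bar r_N$ w.h.p. By \eqref{eq:risk} and $T_N^*\ge1$,
\[R_N(\tilde\theta)\ge\hat R_N\exp\big(c(\log N)^{1-\kappa}\big),\qquad\hat R_N\ge cN^\gamma(\log N)^{-2\gamma}.\]
Hence $R_N(\tilde\theta)$ is of larger order than both $N^\gamma$ and $\med(\bx_N)$. For every $r>\bar r_N$ we have $V_N(\alpha_N;k,r)\ge R_N(\tilde\theta)-(N/k)^\gamma$, so Proposition \ref{prop:barrier} rules out these levels too.
\end{proof}

\begin{remark}
For $\gamma=1$, the last threshold is reached when
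\[N=e\,k\,v\,\hat R_N\log^2(1/\beta_N).\]
For a given estimate $\hat R_N$ and tail probability, passing from the Pareto to the generalized Pareto family multiplies the required sample size by $(1+1/\xi_0)^2$, whatever the value of $\gamma$. For exceedances, no second-order condition on $F$ is needed. Note also that, when the threshold grows, it is the unconditional probability $p_N$ which is to be compared with the number $N$ of exceedances.
\end{remark}

\subsection{Expected shortfall}
Regularizability concerns exact sampling, so $p_N=\beta_N$, and it asks for one truncation which serves for all $P\in\CQ$. We take $\bar\xi=1$, which assumes only integrability.

\begin{theorem}\label{thm:ES}
In each of the three families, and for every $\gamma\in[1,\infty)$, the DR-expected shortfall is regularizable if and only if $b<\gamma$, that is,
\[1/\beta_N=O(N^{\gamma-\eta})\quad\text{for some }\eta>0.\]
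If any sequence of levels is allowed in place of $N^\delta$, the necessary and sufficient condition is $b\le\gamma$, and $r_N=N/\log N$ then serves.
\end{theorem}
\begin{proof}
As $\xi_0<1$, Theorem \ref{thm:exponent}(i) gives both sufficiency claims, taking $\delta\in(b/\gamma,1)$ for the first. If $b>\gamma$, we apply Theorem \ref{thm:exponent}(ii) with $\xi_0$ near $1$. It remains to show that every $\delta$ fails when $b=\gamma$.

If $\delta<1$, choose $\xi_0<1$ with $\gamma\xi_0>\gamma\delta+(1-\delta)/2$. Along a subsequence $L_N\sim\gamma\log N$ and $\hat R_N=N^{\gamma\xi_0+o_P(1)}$, so the quantity in Theorem \ref{thm:evtconst}(i) tends to infinity.

If $\delta\ge1$, choose $\xi_0$ so near $1$ that the relative entropy $K_0$ of the law of $Z^{\xi_0}$ with respect to that of $Z$ is less than $1$. Consider the models $a_NZ^\xi$ as $\xi\uparrow1$. By Lemma \ref{lem:evt}(ii) and the law of large numbers, the limit of their divergences is $N(K_0+o_P(1))$. So w.h.p.\ they are admissible for all $\xi$ near $1$, and the supremum is infinite.
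\end{proof}

\begin{remark}
The condition of \cite[Theorem 2]{Cohen2017}, for the Pareto family with $\gamma=1$, is therefore necessary for power truncations. The exponent $1/2$ given there for $\gamma>1$ improves to $\gamma$. With the level $N/\log N$, even $\gamma=1$ allows probabilities such as $1/(N\log N)$, below the limit $c/N$ suggested in \cite{Cohen2017}.
\end{remark}

\subsection{Value at Risk}
For the Pareto family, the sufficient conditions of \cite{Cohen2017} are $1/\beta_N=O(1)$ when $\bar\xi=\infty$, and $1/\beta_N=o(N^{1/(2\bar\xi)-\eta})$ otherwise. Both can be relaxed.

\begin{theorem}
In the Pareto family with $\bar\xi=\infty$, the DR-Value at Risk is regularizable if and only if $1/\beta_N=N^{o(1)}$. In each of the three families with $\bar\xi<\infty$, it is regularizable using some $\delta<1$ if and only if $b<\gamma/\bar\xi$, and no sequence of levels serves if $b>\gamma/\bar\xi$.
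\end{theorem}
\begin{proof}
Let $\bar\xi=\infty$. If $b=0$, use Theorem \ref{thm:exponent}(i) with $r_N=\sqrt N$. If $b>0$, use Theorem \ref{thm:exponent}(ii) with $\xi_0>\gamma/b$.

Let $\bar\xi<\infty$. If $b\bar\xi<\gamma$, take $\delta\in(b\bar\xi/\gamma,1)$. If $b\bar\xi>\gamma$, take $\xi_0$ near $\bar\xi$ in Theorem \ref{thm:exponent}(ii). If $b\bar\xi=\gamma$ and $\delta<1$, take $\xi_0$ with $b\xi_0>\gamma\delta+(1-\delta)/2$, and apply Theorem \ref{thm:evtconst}(i) along a subsequence realizing $b$.
\end{proof}

\subsection{An unknown slowly varying factor}
Our last example puts the departure from a Pareto tail inside the model, which becomes infinite dimensional. Let $\CQ$ consist of the probability densities
\[q(x)=x^{-1-\vartheta}e^{h(1/x)},\qquad x\ge1,\]
where $\vartheta$ lies in a fixed compact interval in $(1,\infty)$ and $h$ is $1$-Lipschitz on $[0,1]$. This is a class of the type studied by Hall and Welsh \cite{HW}, and the lower bound below uses their idea of changing the index only far out in the tail.

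\begin{theorem}
Let the data be iid from $P\in\CQ$, with $\vartheta_0$ interior to the interval and $h_0$ having Lipschitz constant less than $1$. Let $\beta_N=N^{-b}$ with $b>0$, and let $1/3<\delta<1$. Each of the DR-Value at Risk and the DR-expected shortfall is stable at level $N^\delta$ if and only if
\begin{equation}\label{eq:hall}
\frac b{\vartheta_0}<\gamma\delta+\frac{1-\delta}{2+\vartheta_0}.
\end{equation}
\end{theorem}

In the parametric case the last denominator is $2$, by Theorem \ref{thm:evtconst}(i). For a given $\delta$, the unknown factor thus costs a power of $N$.

\begin{proof}
We first check Assumption \ref{assn:entropy}. As each $q$ integrates to one, the functions $h$ are uniformly bounded. So
\[\phi_Q(x)=\Delta\log x+g(1/x),\qquad\Delta=\vartheta-\vartheta_0,\]
where $g$ is $2$-Lipschitz and $|g|\le C_0$. Also $K(Q)=E_P[\Psi(\phi_Q)]$, where $\Psi(y)=e^{-y}-1+y\ge\min(y^2,|y|)/3$.

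Fix $c_0\in(0,1)$ with $c_0|\Delta|\le\vartheta_0/2$ throughout $\CQ$. Where $\phi_Q\le2C_0+1$ we have $\phi_Q^2e^{c_0|\phi_Q|}\le C\Psi(\phi_Q)$. The remaining points lie in $\mathcal S=\{\Delta\log x>C_0+1\}$, on which $\phi_Q\ge1$, so $P(\mathcal S)\le3K(Q)$. For any $y\ge1$, the conditional density of $X/y$ given $X>y$ is at most $Cx^{-1-\vartheta_0}$. It follows that $E_P[\phi_Q^2e^{c_0\phi_Q};\mathcal S]\le CP(\mathcal S)$. For small $c$ we obtain
\[\|c\phi_Q\|_B^2\le c^2E_P[\phi_Q^2e^{c_0|\phi_Q|}]\le K(Q).\]
A grid for $\Delta$ and a uniform net for $g$ give $e^{C/\epsilon}$ brackets of width $\epsilon(1+\log x)$, hence of size $O(\epsilon)$. So $J(\tau)=O(\sqrt\tau)$ as $\tau\to0$, and Assumption \ref{assn:entropy} holds because $\delta>1/3$.

We next estimate $\omega_N$. Suppose $K(Q)\le\eta^{2+\vartheta_0}$ with $\eta$ small, and regard $\phi_Q$ as a function of $w=1/x$. Every subinterval of $(0,1]$ of length $\eta$ has probability at least $c\eta^{\vartheta_0}$, and so contains a point where $|\phi_Q|\le C\eta$. Comparing such points in $[\eta,2\eta]$ and $[4\eta,5\eta]$ gives $|\Delta|\le C\eta$. Then $\phi_Q$ is $C$-Lipschitz on $[\eta,1]$, so it is $O(\eta)$ on that interval. Extending to $w<\eta$ by the formula for $\phi_Q$, we obtain $|\phi_Q(x)|\le C\eta(1+\log x)$ for all $x\ge1$. Integration gives
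\[Q(X>y)\le(ey)^{C\eta}P(X>y),\qquad y\ge1.\]
As a function of $\log y$, the slope of $-\log P(X>y)$ lies between two positive constants. So if $y$ is a quantile of $P$, the corresponding quantile of $Q$ is at most $y(ey)^{C\eta}$. For either functional, it follows that $R_N(Q)\le(1+C\eta\log N)R_N(P)$ when $\eta\log N\le1$.

Put $\tau=(r_N/N)^{1/(2+\vartheta_0)}$, with $r_N=N^\delta$, and $H_N=\tau R_N(P)\log N$. We have shown that, for each $t>0$ and large $N$,
\begin{equation}\label{eq:upper}
0\le\omega_N(tr_N)-R_N(P)\le Ct^{1/(2+\vartheta_0)}H_N,
\end{equation}
with $C$ independent of $t$. Since $R_N(P)\asymp N^{b/\vartheta_0}$, condition \eqref{eq:hall} is equivalent to $H_N=o(r_N^\gamma)$. By Theorem \ref{thm:main}, it implies stability.

Now suppose \eqref{eq:hall} fails. For a small constant $a>0$, let $q=pe^\zeta/E_P[e^\zeta]$, where $\zeta(x)=a\tau\log^+(\tau x)$. This density is in $\CQ$: it has $\vartheta=\vartheta_0-a\tau$, and $h-h_0$ is a constant plus the $a$-Lipschitz function $a\tau\log\max(w,\tau)$. Moreover $E_P[e^\zeta]=1+O(\tau)$, and
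\[K(Q)\le E_P[e^\zeta-1-\zeta]\le Ca^2\tau^{2+\vartheta_0}\le r_N/N.\]
Let $y_0=\VaR_{\beta_N}(P)$. As \eqref{eq:hall} fails, $\tau y_0\ge cN^{\gamma\delta}$, so $q/p\ge1+c\tau\log N$ on $[y_0,\infty)$. By the slope bound, every quantile from $y_0$ onwards grows by a factor of at least $1+c\tau\log N$. Hence $\omega_N(r_N)-R_N(P)\ge cH_N$. Together with \eqref{eq:upper}, this gives $\omega_N(r_N)-\omega_N(sr_N)\ge cH_N/2$ for a small fixed $s$, and \eqref{eq:criterion} fails.
\end{proof}

\begin{remark}
Our negative results concern the regularity of the DR-assessment, and are not lower bounds for arbitrary estimators. Some constants also remain to be found. In the generalized extreme value family we have obtained only the exponent for block maxima from a general $F$, and Theorem \ref{thm:evtconst}(ii) leaves out $\xi_0\ge1$. In both cases the difficulty is that an admissible lower endpoint may come close to the smallest observation.
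\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We omit the subscript $N$ and begin with (ii). Fix $s_0\in(s',s)$ and $\epsilon>0$ with
\[2\epsilon<\big(k^{-\gamma}-(k')^{-\gamma}\big)(s^\gamma-s_0^\gamma).\]
Choose $Q_0$ with $D(Q_0)\le s'r$ whose objective, for $D$ and $k'$, is within $\epsilon r^\gamma$ of $V(D;k',t'r)$. By \eqref{eq:compare}, w.h.p.\ $\alpha(Q_0)\le s_0r$ and $\{\alpha\le tr\}\subseteq\{D\le t'r\}$. Also $\alpha^\gamma-D^\gamma=o_P(r^\gamma)$ uniformly on $\{\alpha\le tr\}$. So w.h.p., for every $Q$ in this set,
\[R(Q)-R(Q_0)\le\frac{\alpha(Q)^\gamma-\alpha(Q_0)^\gamma}{(k')^\gamma}+2\epsilon r^\gamma.\]
In particular $V(\alpha;k,tr)<\infty$. If also $\alpha(Q)>sr$, the right side is less than $(\alpha(Q)^\gamma-\alpha(Q_0)^\gamma)/k^\gamma$, so $Q_0$ has a larger objective than $Q$ for $\alpha$ and $k$. This proves the claim, and the argument is symmetric in $\alpha$ and $D$.

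By (ii), stability is equivalent to the same property with $D$ in place of $\alpha$. If that property holds then, for every $k$, w.h.p.
\[\omega(tr)-(tr/k)^\gamma\le V(D;k,tr)=V(D;k,sr)\le\omega(sr),\]
with the middle terms finite. As $k$ is arbitrary, \eqref{eq:criterion} follows.

Conversely, suppose \eqref{eq:criterion} holds. On $\{sr<D\le tr\}$ the objective is at most $\omega(tr)-(sr/k)^\gamma$, whereas
\[V(D;k,sr)\ge\omega(sr/2)-2^{-\gamma}(sr/k)^\gamma.\]
By \eqref{eq:criterion} for the pair $s/2,t$, the second bound exceeds the first w.h.p. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Again we omit subscripts. Substitute $\theta=\hat\theta+\sqrt{2r/N}\,\FI^{-1/2}Oh$, where the orthogonal matrix $O$ is chosen so that the $h$-gradient of $\log R$ at zero is $Ue_1$. Write
\[\alpha=rA(h),\qquad R=R(\hat\theta)e^{Ul(h)}.\]
Then $A(0)=l(0)=0$ and $A'(0)=0$. For every $\eta>0$, w.h.p.
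\begin{equation}\label{eq:close}
\|A''-2\,\mathrm{Id}\|\le\eta\quad\text{and}\quad\|l'-e_1\|\le\eta\quad\text{on }\{\|h\|\le3\},
\end{equation}
and, by Lemma \ref{lem:compare}, the admissible set $\{A\le1\}$ lies in $\{\|h\|\le2\}$. It is then compact, and a maximizer exists. The rest of the proof is deterministic.

Up to an increasing affine transformation, the objective is
\[\nu\,\mathsf e_U(l(h))-A(h)^\gamma,\qquad\text{where }\nu=\lambda U^{1-2\gamma},\quad\mathsf e_U(x)=\frac{e^{Ux}-1}U,\]
and we set $\mathsf e_0(x)=x$. A stationary point satisfies
\begin{equation}\label{eq:foc}
\nu e^{Ul(h)}l'(h)=\gamma A(h)^{\gamma-1}A'(h).
\end{equation}

For (i), note that $\lambda/\Lambda(U)=\nu/\nu_c(U)$, where
\[\nu_c(U)=\sup_{0\le x<1}\frac{1-x^{2\gamma}}{\mathsf e_U(1)-\mathsf e_U(x)}.\]
The ratio extends continuously to $(U,x)\in[0,\infty)\times[0,1]$, with value $2\gamma e^{-U}$ at $x=1$. So $\nu_c$ is continuous on $[0,\infty)$, and $\nu_c(U)\ge2\gamma e^{-U}$. It suffices to show that, given $\epsilon$ and an upper bound on $U$, both implications in (i) hold once $\eta$ is small enough. If not, one of them fails along a sequence of problems with $\eta\to0$, $U\to U_\infty<\infty$ and $\nu\to\nu_\infty\in[0,\infty]$. Along this sequence $A\to\|h\|^2$ and $l\to h_1$ uniformly, together with their gradients. If $\nu_\infty<\infty$, the objectives converge uniformly to
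\[\Phi(h)=\nu_\infty\mathsf e_{U_\infty}(h_1)-\|h\|^{2\gamma}.\]

Suppose the first implication fails, so $\nu_\infty<\nu_c(U_\infty)$. There is then $x\in[0,1)$ with $\Phi(xe_1)>\Phi(e_1)=\max_{\|h\|=1}\Phi(h)$. Eventually $xe_1$ is admissible and has a larger objective than every point of $\{A=1\}$. The problem is then regular, a contradiction.

Suppose the second fails, so $\nu_\infty>\nu_c(U_\infty)$ and there are maximizers with $A<1$. These satisfy \eqref{eq:foc}, whose right side is bounded, so $\nu_\infty<\infty$. Each point of the open unit ball is eventually admissible, so every limit point of the maximizers maximizes $\Phi$ on the closed unit ball. As $\nu_\infty>\nu_c(U_\infty)$, the only such point is $e_1$. Passing to the limit in \eqref{eq:foc} gives $\nu_\infty=2\gamma e^{-U_\infty}\le\nu_c(U_\infty)$, again a contradiction.

For (ii), let $h$ be admissible and satisfy \eqref{eq:foc}. The left side is nonzero, so $h\ne0$ and $A'(h)$ is a positive multiple of $l'(h)$. By \eqref{eq:close}, $\|A'(h)-2h\|\le\eta\|h\|$ and $A(h)\le(1+\eta)\|h\|^2$. Therefore $h/\|h\|=e_1+O(\eta)$, and $l(h)\ge(1-C\eta)\|h\|$. Taking norms in \eqref{eq:foc}, and writing $u=U\|h\|$,
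\[\lambda\le(1+C\eta)\,2\gamma u^{2\gamma-1}e^{-(1-C\eta)u}\le\frac{1+C\eta}{(1-C\eta)^{2\gamma-1}}\,\Lambda^*.\]
Here $C$ depends only on $\gamma$, so the right side is below $(1+\epsilon)\Lambda^*$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:evt}]
(i) We show that, up to order, the data can be realized as $x_i=a_NW_i$, where for every $\epsilon>0$, w.h.p.
\begin{equation}\label{eq:potter}
|\log W_i-\xi_0\log Z_i|\le\epsilon(1+|\log Z_i|)\quad\text{for all }i\le N,
\end{equation}
and the $Z_i$ are iid copies of $Z$. Under exact sampling $a_N$ is constant and $W_i=Z_i^{\xi_0}$. Otherwise we use Potter's bound \cite[Proposition B.1.9]{HF}: if $H$ is regularly varying with index $\xi_0$, then
\[|\log H(tz)-\log H(t)-\xi_0\log z|\le\epsilon(1+|\log z|)\]
whenever $t$ and $tz$ are both large enough.

For exceedances, let $H$ be the generalized inverse of $1/(1-F)$. By R\'enyi's representation of order statistics, the threshold is $a_N:=H(t_N)$ and the data are $H(t_NZ_i)$. Here $t_N$ is the $(N+1)$th largest of $n$ standard Pareto variables, so $t_N/m_N\to_P1$. For block maxima, let $H$ be the generalized inverse of $-1/\log F$. The data are $H(m_NZ_i)$, we put $a_N=H(m_N)$, and a union bound gives
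\begin{equation}\label{eq:min}
\min_iZ_i\ge1/(2\log N)\quad\text{w.h.p.}
\end{equation}
So \eqref{eq:potter} holds in both cases. The bounds on $a_N$ follow from $\log H(t)\sim\xi_0\log t$.

If $\varphi$ is continuous and $|\varphi(w)|\le C(1+|\log w|+w^{-C})$, then
\begin{equation}\label{eq:lln}
N^{-1}\sum_i\varphi(W_i)\to_PE[\varphi(Z^{\xi_0})].
\end{equation}
Indeed, for $\epsilon<\xi_0$, the largest value of $|\varphi(W_i)-\varphi(Z_i^{\xi_0})|$ allowed by \eqref{eq:potter} is an integrable function of $Z_i$, and it decreases to zero with $\epsilon$. So \eqref{eq:lln} follows from the law of large numbers. In particular, the empirical distribution function of the $W_i$ converges uniformly, in probability, to a continuous limit, and their median is $O_P(1)$.

(ii) From now on $\ell_N$ is the log-likelihood of the $W_i$, and $f_\theta$ is the model density. In family (a), $\hat\xi=N^{-1}\sum_i\log W_i\to_P\xi_0$, and w.h.p.
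\[\alpha_N=N\big(\log(\xi/\hat\xi)+\hat\xi/\xi-1\big),\]
which gives the claim.

In (b) and (c) we follow Wald's method \cite{Wald}, extending the family by continuity to $\xi\in[0,\bar\xi]$. With $y=(1+\xi z)^{-1/\xi}$, the standardized density $f_\xi(z)$ is $y^{1+\xi}$ (for $y\le1$) in (b), and $y^{1+\xi}e^{-y}$ in (c). Since $z=\int_y^1s^{-1-\xi}ds$, we have $1+|z|\le\max(1,y^{-\xi})(1+|\log y|)$. Hence, uniformly in $\xi$,
\[f_\xi(z)\le C(1+|z|)^{-1-c_0},\qquad c_0=1/(2\bar\xi).\]
Choose $\pi_0<1$ with $\pi_1:=(1+c_0)\pi_0>1$. By the convergence of the empirical distribution, there is $c>0$ such that w.h.p., for every $\mu$, at least $\pi_0N$ of the $W_i$ satisfy $|W_i-\mu|\ge c(1+|\mu|)$. (Use tightness for large $|\mu|$, and continuity of the limit for bounded $\mu$.) Then
\[N^{-1}\ell_N(\theta)\le C-\log\sigma-\pi_1\log\big(1+c(1+|\mu|)/\sigma\big).\]
The right side tends to $-\infty$ as $(\sigma,\mu)$ leaves the compact subsets of $(0,\infty)\times\bR$. By \eqref{eq:lln}, $N^{-1}\ell_N(\theta_0)$ has a finite limit. We may therefore confine $\theta$ to a compact set, on which $f_\theta(w)$ is bounded and jointly continuous.

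For each $\theta$ in this set, the function
\[w\mapsto\max\Big(-j,\ \sup_{\|\tilde\theta-\theta\|\le1/j}\log f_{\tilde\theta}(w)\Big),\]
with $\tilde\theta$ in the same set, is bounded and continuous. As $j\to\infty$ its mean at $Z^{\xi_0}$ decreases to $E[\log f_\theta(Z^{\xi_0})]$, which has its unique maximum at $\theta_0$. Take a finite cover of the complement of an open neighbourhood of $\theta_0$, and apply \eqref{eq:lln} to the corresponding functions. This gives $\alpha_N\ge cN$ there w.h.p. A finite cover of the whole set gives $\alpha_N(\theta_0)=o_P(N)$.

(iii) In (a) and (b), the $\theta$-derivatives of $\log f_\theta(w)$ up to order three are bounded by $C(1+\log w)$, for $\theta$ near $\theta_0$ and $w\ge1$. By \eqref{eq:lln}, uniformly near $\theta_0$,
\begin{equation}\label{eq:hess}
\|N^{-1}\alpha_N''(\theta)-\FI\|\le o_P(1)+C\|\theta-\theta_0\|.
\end{equation}
So w.h.p.\ $\alpha_N''\ge N\FI/2$ on a small fixed ball about $\theta_0$, which by (ii) contains $\{\alpha_N\le Mr_N\}$. As $\hat\theta\to_P\theta_0$, both parts of Assumption \ref{assn:smooth} follow.

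In (c) the support moves with $\theta$, and we first localize by a Hellinger bound, in the manner of Wong and Shen \cite{WS}. The density vanishes to infinite order at its lower endpoint, so it is smooth in $\theta$. On a small ball about $\theta_0$ we have $\|\partial_\theta f_\theta(w)\|\le\bar f(w):=C(1+|w|)^{-1-c}$. Thus $\theta\mapsto f_\theta$ is differentiable in $L^1$, with injective derivative at $\theta_0$ as $\FI$ is positive definite. Shrinking the ball, we get
\[\int\sqrt{f_\theta f_{\theta_0}}\le1-\tfrac18\|f_\theta-f_{\theta_0}\|_1^2\le1-c\|\theta-\theta_0\|^2.\]
Take an $N^{-2}$-net $\{\theta_j\}$ of the ball, with $O(N^6)$ points. Each $f_\theta$ is at most $g_j:=f_{\theta_j}+N^{-2}\bar f$ for a nearest $\theta_j$, and
\[E\prod_i\sqrt{g_j(W_i)/f_{\theta_0}(W_i)}\le\big(1-c\|\theta_j-\theta_0\|^2+C/N\big)^N.\]
By Markov's inequality and a union bound, w.h.p.\ none of these products exceeds $N^7$ times its mean. Consequently, throughout the ball,
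\[\alpha_N(\theta)\ge\ell_N(\theta_0)-\ell_N(\theta)\ge cN\|\theta-\theta_0\|^2-C\log N.\]
With (ii) and $r_N\ge\log N$, this proves Assumption \ref{assn:smooth}(i). It also shows that w.h.p.\ $B_N(M)$ lies within $C(\log N)^{-\kappa}$ of $\theta_0$.

At that distance from $\theta_0$, the lower endpoint $\mu-\sigma/\xi$ is $O((\log N)^{-\kappa})$. By \eqref{eq:min} and $\kappa>\xi_0$, this is $o(\min_iW_i)$ w.h.p. So $1+\xi(W_i-\mu)/\sigma$ lies between $W_i/2$ and $2W_i$ for every $i$. The third derivatives of $\log f_\theta(W_i)$ are then bounded by $C(1+|\log W_i|^3)(1+W_i^{-C})$, which is integrable. The law of large numbers now gives \eqref{eq:hess} on this shrinking ball, and Assumption \ref{assn:smooth}(ii) follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHM} J. Blanchet, F. He and K. Murthy. On distributionally robust extreme value analysis. \emph{Extremes}, 23:317--347, 2020.

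\bibitem{BS} A. B\"ucher and J. Segers. On the maximum likelihood estimator for the generalized extreme-value distribution. \emph{Extremes}, 20:839--872, 2017.

\bibitem{Cohen2016} S. N. Cohen. Data-driven nonlinear expectations for statistical uncertainty in decisions. \emph{Electronic Journal of Statistics}, 11:1858--1889, 2017.

\bibitem{Cohen2017} S. N. Cohen. Data and uncertainty in extreme risks -- a nonlinear expectations approach. In \emph{Innovations in Insurance, Risk- and Asset Management}, pages 135--162. World Scientific, 2018. Numbering follows arXiv:1705.08301.

\bibitem{Dombry} C. Dombry. Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. \emph{Bernoulli}, 21:420--436, 2015.

\bibitem{DF} C. Dombry and A. Ferreira. Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli}, 25:1690--1723, 2019.

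\bibitem{DPR} C. Dombry, S. A. Padoan and S. Rizzelli. Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720, 2025 version.

\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19:633--667, 1991.

\bibitem{HF} L. de Haan and A. Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem{HW} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics}, 12:1079--1084, 1984.

\bibitem{Spokoiny} V. Spokoiny. Sharp bounds in perturbed smooth optimization. arXiv:2505.02002, 2026 version.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Wald} A. Wald. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

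\bibitem{WS} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23:339--362, 1995.

\end{thebibliography}
\end{document}
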